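# Top-k Cascades: Amplifying Model Poisoning in Federated Learning through Sparsification

Claude

*Autonomous unpublished manuscript*

## Abstract

Global top-$k$ sparsification with error feedback has been proposed as a way to limit how far a poisoned update propagates during training. We ask whether the sparsifier can propagate poison by itself. We study a linear loss with independent Laplace gradient coordinates, on which dense SGD carries a perturbation forward unchanged. Let $H=d/k$ be the compression ratio and $\lambda$ the learning rate. We prove that when $d$ is at least a fixed power of $H$, one poisoned update of $\ell_1$ norm $H^{-5}$ moves the model by $\Omega(\lambda H^{5/2})$, and that this distance persists for $\exp(\Omega(H^2))$ rounds. The distance is tight up to one logarithm. The cause is the requirement that exactly $k$ coordinates be updated: with a fixed threshold of the same average sparsity, the memory forgets the attack in $O(H^2\log H)$ rounds.

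## 1 INTRODUCTION

A model poisoning attack on federated learning has two effects. The poisoned update moves the model directly, and the rest of training may then enlarge the discrepancy. Panda et al. (2022) call the second effect *propagation error*. They trace it to benign devices computing gradients at a displaced model. Their defense, SparseFed, accumulates updates in a memory on the server and applies only the $k$ largest entries in each round. In their certified radius, the propagation factor improves as $k$ decreases, and it equals one if gradients do not depend on the model.

The memory, however, is a dynamical system of its own, in which $d$ coordinates compete for $k$ slots. A coordinate that wins a slot early makes another one late. That coordinate later displaces a third. Does this chain of displacements die out, or does it grow?

**Contributions.** We answer this question in a model where the memory is the only possible source of propagation. Write $H=d/k$.

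- One poisoned round starts a cascade that separates the poisoned and benign models by $\Omega(\lambda H^{5/2})$ for $\exp(\Omega(H^2))$ rounds, with no further action by the attacker (Theorem 1).
- The average distance is $O(\lambda H^{5/2}\log H)$, so the exponent $5/2$ is exact. In very high dimension the cascade ends within $\exp(O(H^{5/2}\log H))$ rounds (Theorem 2).
- A fixed threshold produces no cascade (Theorem 3).

The standard analysis of error feedback bounds the distance between two runs by the size of their memories, which here is of order $\lambda d\sqrt H$. Our upper bound removes the dependence on $d$. We know of no earlier lower bound of this kind.

## 2 TOP-K CASCADES

We first set up a comparison of two training runs that receive the same benign updates. We then state lower and upper bounds on their distance. The theorems are proved in Appendix A.

### 2.1 Coupled runs as a framework for propagation error

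**Notation:** The operator $top_k$ keeps the $k$ entries of largest magnitude and zeroes the others. Given aggregate updates $u_t\in\mathbb R^d$, and starting from $W_0=0$, the server computes

$$U_t=W_{t-1}+u_t,\qquad W_t=U_t-top_k(U_t),\qquad \theta_t=\theta_{t-1}-\lambda\, top_k(U_t).$$

This is the server step of SparseFed without momentum. We say that the selected coordinates are *flushed*. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Assumption 1 (Flat loss).** The coordinates $u_t[i]$ are independent, with density $\frac12e^{-|x|}$.

This is the gradient oracle of the loss $\langle\theta,x\rangle$ on Laplace data. Its coordinatewise Lipschitz constant is zero.

**Definition 1 (One-shot poisoning).** The poisoned run, marked with a star, receives $u_{t_0}+e$ in one round $t_0$ and $u_t$ in every other round. The vector $e$ has $n$ nonzero entries, each of magnitude at most one. We consider two attacks.

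- The *blind attack* adds $1$ to $n$ coordinates fixed in advance.
- The *informed attack* increases by $\varepsilon$ the magnitudes of the entries of $U_{t_0}$ ranked $k+1,\dots,k+n$.

Their $\ell_1$ norms are $n$ and $n\varepsilon$. Summing the updates gives, for $t\ge t_0$,

$$\theta_t^*-\theta_t=\lambda\,(W_t^*-W_t-e).\tag{1}$$

If the two memories ever agree, they agree from then on, and the distance is $\lambda\|e\|_1$, as it is for dense SGD. We then say that the memory has *forgotten* the attack.

**Assumption 2 (Scale).** We have $H\ge C$, $1\le n\le H^2$, $0<\varepsilon\le H^{-6}$, and

$$d\ge H^6/\varepsilon^2,\qquad H^2/\varepsilon\le t_0\le \exp(H^{11/4}).$$

For the blind attack, $\varepsilon$ is only a parameter of the analysis. We have not optimized these exponents.

### 2.2 Security analysis of top-k error feedback

Differences spread between coordinates through the following identity.

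**Lemma 1 (Displacement).** *Suppose $U_t$ and $U_t^*$ agree outside a set $D$ and have no ties. Let $S,S^*$ be the flushed sets. Exactly $\big||S\cap D|-|S^*\cap D|\big|$ coordinates outside $D$ are flushed in only one run.*

*Proof.* Outside $D$ both runs rank the same numbers, so $S\setminus D$ and $S^*\setminus D$ are nested. Their sizes are $k-|S\cap D|$ and $k-|S^*\cap D|$. ∎

**Theorem 1 (Cascade).** *Under Assumptions 1 and 2, either attack has the following effect with probability at least $1-C\exp(-cn/\sqrt H)$. In every round $t$ with*

$$CH^2\log H\le t-t_0\le \exp(cH^2),$$

*the memories differ by at least $c\sqrt H$ on at least $cH^2$ coordinates, and*

$$\|\theta_t^*-\theta_t\|_1\ge c\lambda H^{5/2}.$$

**Example 1.** Take $d\ge H^{18}$, $\varepsilon=H^{-6}$ and an integer $n=H$. The informed attack has $\ell_1$ norm $H^{-5}$ and succeeds with probability $1-Ce^{-c\sqrt H}$. The blind attack succeeds with probability $0.99$ using $\ell_1$ norm $O(\sqrt H)$. For comparison, one benign update has $\ell_1$ norm about $d$.

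**Where the exponent comes from.** The following calculation is only a guide to the proof. Memory entries have size about $\sqrt H$ and are flushed about once every $H$ rounds. If $M$ coordinates differ, the imbalance in Lemma 1 is a sum of about $M/H$ signs, so about $\sqrt{M/H}$ new coordinates are displaced per round. A displaced coordinate takes about $H^{3/2}$ rounds on average to agree again. Balancing $M=H^{3/2}\sqrt{M/H}$ gives $M=H^2$.

### 2.3 Size and duration of the cascade

The cancellation of signs also stops the cascade from reaching the whole model.

**Theorem 2 (Saturation).** *Under Assumptions 1 and 2, consider any one-shot poisoning and any integer $T$ with $n^2\le T\le 1/(\varepsilon H^3)$. With probability at least $0.9$,*

$$\frac1T\sum_{t=t_0+1}^{t_0+T}\|\theta_t^*-\theta_t\|_1\le C\lambda H^{5/2}\log H,$$

*and, if $T\ge\exp(CH^{5/2}\log H)$, the memory has forgotten the attack by round $t_0+T$.*

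Both theorems apply in Example 1 with $T=H^3$.

*Top-$k$ error feedback therefore has a propagation error of its own, and this error grows as the updates become sparser.*

## 3 COMPARISON

We compare top-$k$ with the rule that flushes every entry of magnitude above $h_0$, where $(h_0^2+2h_0+2)/2=H$. In the long run this rule also flushes $k$ coordinates per round on average (Lemma 2). After a warm-up, the cutoff of top-$k$ stays within $\varepsilon$ of $h_0$ (Lemma 3). The two rules thus have nearly the same cutoff, but they respond very differently to poisoning.

**Theorem 3 (A fixed threshold forgets).** *Under Assumption 1, for $H\ge C$ and any $d$ and $t_0$, the fixed-threshold rule forgets any one-shot poisoning after at most $CH^2\log(2n)$ rounds in expectation. Coordinates outside the support of $e$ are never affected.*

| Update rule | $\ell_1$ distance between models | Rounds to forget |
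|---|---|---|
| Dense SGD | $\lambda\lVert e\rVert_1$ | no memory |
| Fixed threshold | $\lambda\lVert e\rVert_1$ after forgetting | $O(H^2\log 2n)$ |
| Top-$k$, lower bound | $\Omega(\lambda H^{5/2})$ | $\exp(\Omega(H^2))$ |
| Top-$k$, upper bound | $O(\lambda H^{5/2}\log H)$ on average | $\exp(O(H^{5/2}\log H))$ |

Table 1: The effect of one poisoned round, under the hypotheses of Theorems 1–3.

## 4 Related Work

**Model poisoning:** The closest work is Panda et al. (2022), from which we take the protocol, the distance and the notion of propagation error. Our results are consistent with their certified radius, which charges for the sparsification error in every round. They show that this error can itself spread. Zhang et al. (2022) and Lycklama et al. (2023) study backdoors that last because benign gradients rarely overwrite them. Ahn et al. (2022) bound the deviation between runs of convex optimization methods with inexact gradients.

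**Error feedback:** Stich et al. (2018) and Karimireddy et al. (2019) prove convergence by bounding the memory of one run. Equation (1) is their virtual-iterate identity applied to two runs. Fixed thresholds were used by Strom (2015), and Sahu et al. (2021) advocate them for their small total compression error. Theorems 1 and 3 give a different reason to prefer them. Abdelmoniem et al. (2021) use Laplace models of gradient entries to choose thresholds.

**Interacting systems:** Comparing two copies of a system under the same randomness is the idea behind damage spreading (Derrida and Pomeau, 1986). There is also a useful analogy with neurons: a single neuron responds reliably to a repeated noisy input (Mainen and Sejnowski, 1995), while a network can diverge after one altered spike (Monteforte and Wolf, 2012). A single top-$k$ run resembles the particle systems of Carinci et al. (2016), which remove the extreme particle and inject at the origin. Lemma 3 borrows their idea of comparing ordered tail functions.

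## 5 Discussion

An analysis of propagation error that follows only the gradient oracle misses a second channel, the competition for a fixed number of slots. For Laplace updates we determined the size of this effect up to a logarithm and showed that it lasts for a time exponential in a power of the compression ratio. A fixed threshold lets the number of updated coordinates fluctuate and removes the effect. It remains open to close the logarithmic gap, to find the exact exponent of the forgetting time, and to treat other noise laws.

---

# Supplemental Material

- Appendix A.1 studies one coordinate under a fixed threshold.
- Appendix A.2 shows that the cutoff of top-$k$ is nearly constant.
- Appendix A.3 studies two copies of one coordinate and proves Theorem 3.
- Appendices A.4 and A.5 prove Theorems 1 and 2.
- Appendix B discusses limitations.

## A Proofs

**Notation:** Put $m(x)=(x^2+2x+2)/2$ and define $h$ by $m(h-\varepsilon/2)=H$. Then $h\asymp\sqrt H$ and $m(h)\le 2H$. Put $B=\lceil H^2\rceil$. The variable $\xi$ is Laplace as in Assumption 1, and $E$ is exponential with mean one. Lemmas 2 and 4 also hold with $\varepsilon=0$, that is, with $h=h_0$.

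### A.1 One coordinate under a fixed threshold

The *threshold chain* on $[-h,h]$ moves from $w$ to $w+\xi$ if $|w+\xi|\le h$, and is otherwise flushed to $0$. Its flush probability is $q(w)=e^{-h}\cosh w$. Since the exponential law is memoryless, the flushed value has magnitude $h+E$, independently of its sign and of the past. Let $\tau$ be the first flush time, and put $F(z)=\mathbb E_0z^\tau$ and $G(z)=\mathbb E_hz^\tau$.

**Lemma 2.**

*(a) $\mathbb E_w\tau=m(h)-w^2/2$ and $\mathbb E_w\tau^2\le 8H^2$. The stationary flush rate is $1/m(h)$.*

*(b) In any round after the first flush, the probability of a flush, given the earlier flush times, is at most $3/h^2$.*

*(c) For $|z|<1$, we have $|1-G(z)|^2\ge c\min(|1-z|,\,H|1-z|^2)$.*

*Proof.* (a) The square of the unflushed walk minus $2t$ is a martingale, and $\mathbb E(h+E)^2=2m(h)$. Optional stopping gives the mean, and the renewal theorem gives the rate. By the Markov property,

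$$\tfrac12\mathbb E\tau^2\le\sum_{t\ge0}\mathbb E(\tau-t)_+\le 2H\sum_{t\ge0}\Pr(\tau>t)\le4H^2.$$

(b) Between flushes, $|w|$ evolves on $[0,h]$ with the symmetric kernel $K(x,y)=e^{-\max(x,y)}\cosh\min(x,y)$. This kernel is totally positive of order two: $K(x,y)K(x',y')\ge K(x,y')K(x',y)$ for $x<x'$ and $y<y'$. Such kernels preserve the likelihood-ratio order (Karlin, 1968).

Choose $\alpha\in(0,\pi/(2h))$ with $\alpha\tan(\alpha h)=1$. Then $\mathbb E\cos(\alpha(h+E))=0$, while $\mathbb E\cos(\alpha(x+\xi))=\cos(\alpha x)/(1+\alpha^2)$. So the density proportional to $\cos(\alpha x)$ is an eigenfunction of $K$, and its flush probability is $\alpha^2/(1+\alpha^2)\le3/h^2$.

The point mass at $0$ lies below this density in the likelihood-ratio order. Hence so does the law of $|w|$ at any later time, conditioned on no further flush. Since $q$ increases with $|w|$, the claim follows.

(c) Let $s=\sqrt{1-z}$. For $z\in(0,1)$, the process $z^t\cosh(sw_t)$ is a martingale for the unflushed walk. Optional stopping gives $G(z)(1+s\tanh sh)=z$, and this extends analytically to the unit disc. Equivalently,

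$$(1-G)(1+s\tanh sh)=s\,(s+\tanh sh).$$

Here $|\arg s|\le\pi/4$ and $|s|\le\sqrt2$, so $|1+s\tanh sh|\le C$. For $x>0$,

$$\operatorname{Re}\tanh(x+iy)=\frac{\sinh2x}{\cosh2x+\cos2y}\ge\tanh x.$$

Thus $|s+\tanh sh|\ge c\min(1,h|s|)$, which proves (c). ∎

### A.2 The cutoff of top-k is nearly constant

Call a round *regular* if, in both runs, every entry of magnitude above $h$ is flushed and every flushed entry has magnitude above $h-\varepsilon$.

**Lemma 3.** *Under Assumptions 1 and 2, the following hold with probability at least $1-e^{-cH^3}$. All rounds from $t_0-1$ to $2\exp(H^{11/4})$ are regular, and at least $k+n$ entries of $U_{t_0}$ have magnitude above $h-\varepsilon$.*

*Proof.* Put $\delta=1/H$. Choose $\eta=c\varepsilon/h^3$ so that

$$1/m(h)\le\delta-\eta,\qquad(\delta+\eta)\,m(h-\varepsilon)\le1-c\varepsilon/h.$$

Fix one run. For $x\ge 0$, let $\Psi_t(x)$ and $R_t(x)$ be the fractions of entries of $W_t$ and $U_t$ with magnitude above $x$. Then $\Psi_t=(R_t-\delta)_+$. Let $\mathcal K$ map the tail function of $|w|$ to that of $|w+\xi|$. This map is monotone, because $\xi$ is symmetric and unimodal.

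Without the poison, and given the past, $R_t$ is the empirical tail of $d$ independent variables, with mean $\mathcal K\Psi_{t-1}$. Symmetrization bounds its expected uniform deviation by $C/\sqrt d$. By McDiarmid's inequality, the deviation exceeds $\eta/2$ with probability at most $Ce^{-cd\eta^2}\le Ce^{-cH^3}$. The poison changes $R_{t_0}$ by at most $n/d\le\eta/2$. After a union bound, we may assume that $\|R_t-\mathcal K\Psi_{t-1}\|_\infty\le\eta$ in all rounds considered, with $\eta/2$ in place of $\eta$ for the benign run.

*Upper comparison.* The stationary tail $\Psi^+$ of the threshold chain satisfies $\Psi^+=(\mathcal K\Psi^+-1/m(h))_+$. Induction gives $\Psi_t\le\Psi^+$. Hence $\Psi_t(h)=0$, so all entries of magnitude above $h$ are flushed.

*Lower comparison.* Let $V_t$ be one coordinate started at $0$, with threshold $h_t$ chosen to make its flush probability exactly $\delta+\eta$ in round $t$. Its tail satisfies $\Psi_t^-=(\mathcal K\Psi_{t-1}^--\delta-\eta)_+$, so $\Psi_t\ge\Psi_t^-$ by induction. Since $\Psi^-_0=0$, monotonicity shows that $\Psi_t^-$, and hence $h_t$, is nondecreasing in $t$. Therefore $|V_{t-1}|\le h_t$, the overshoot is exponential, and

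$$\mathbb EV_t^2-\mathbb EV_{t-1}^2=2-2(\delta+\eta)\,m(h_t).$$

While $h_t<h-\varepsilon$, this increment is at least $c\varepsilon/h$ and $\mathbb EV_t^2\le h^2$. So $h_t\ge h-\varepsilon$ for all $t\ge Ch^3/\varepsilon$, and in particular for $t\ge t_0-1$. In those rounds

$$R_t(h-\varepsilon)\ge\mathcal K\Psi_{t-1}^-(h-\varepsilon)-\eta\ge\delta,$$

so every flushed entry has magnitude above $h-\varepsilon$. In the benign run the bound improves to $\delta+\eta/2\ge(k+n)/d$. ∎

### A.3 Two copies of one coordinate

A *pair* consists of two threshold chains $(w,w^*)$ driven by the same noise, with *gap* $g=|w-w^*|\le h$. An *event* is a round in which at least one of them is flushed. The gap changes only at events.

At an event, the leading entry has magnitude $h+E$ and the other has magnitude $h+E-g$. Therefore

$$g\longmapsto\begin{cases}0&\text{if }E>g\quad\text{(the pair merges)},\\ h+E-g&\text{otherwise},\end{cases}\tag{2}$$

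where $E$ is independent of the past and of the time of the event.

Define $\omega$ by $\omega h+\arctan\omega=\pi$, so that $\omega\asymp1/h$. Put

$$f(g)=g(h+1-g),\qquad y(g)=\sin(\omega g),\qquad\beta=(1+\omega^2)^{-1/2}.$$

We have $1+\mathbb Ef(a+E)=f(a+1)$ and $\mathbb Ey(a+E)=\beta\sin(\omega a+\arctan\omega)$. Both vanish at $a=h$. So when $a=h-g$, the range $E>g$ contributes nothing to these expectations, and

$$\mathbb E\big[1+f(h+E-g);\,E\le g\big]=f(g),\qquad\mathbb E\big[y(h+E-g);\,E\le g\big]=\beta\,y(g).\tag{3}$$

Also $\pi-\omega g=\omega(h-g)+\arctan\omega$, which gives

$$y(g)\ge c\min(g,\,h+1-g)/h\ge c\,f(g)/H.\tag{4}$$

Call a pair *strong* if $y(g)\ge c_1$, where $c_1$ is a small constant fixed in the next proof. A strong pair has gap at least $c\sqrt H$. Call a time $u<B$ *critical* if $w$ has been flushed at least once by then and, at time $u$, we have $g>1$ and $|w|\ge h-1$.

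**Lemma 4.** *Start a pair with gap $g>0$.*

*(a) The expected number of events before the merging event is at most $f(g)$. The expected time to merge is at most $2H(1+f(g))$.*

*(b) For $B\le u\le4B$, the pair is strong at time $u$ with probability at least $c\,y(g)-Ce^{-cH}$.*

*(c) Each time is critical with probability at most $C/H$. If the pair starts strong, then with probability at least $c$ it has at least $H/20$ critical times.*

*Proof.* (a) By (3), $f(g_t)$ plus the number of non-merging events so far is a nonnegative martingale until the pair merges. Each wait for an event has conditional mean at most $2H$, by Lemma 2(a).

(b) Let $r_t$ count the events up to time $t$. By (3), $\beta^{-r_t}y(g_t)$ is a martingale. By Lemma 2(b), the number of flushes of either entry up to time $4B$ is dominated by $1+\mathrm{Bin}(4B,3/h^2)$. So $\Pr(r_u\ge j)\le e^{-cH}$ for $j=\lceil CH\rceil$. Stopping the martingale at the $j$-th event or at time $u$ gives

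$$y(g)\le\beta^{-j}\big(\mathbb Ey(g_u)+e^{-cH}\big).$$

Since $\beta^j\ge c$, we get $\mathbb Ey(g_u)\ge c\,y(g)-e^{-cH}$.

By Lemma 2(a) and the Markov property, the first event comes after time $B/2$ with probability at most $Ce^{-cH}$. The time from the first event to the merge has mean at most $2Hf(g)$. Markov's inequality and (4) give $\Pr(g_u>0)\le Cy(g)+Ce^{-cH}$. Finally,

$$\mathbb Ey(g_u)\le c_1\Pr(g_u>0)+\Pr(y(g_u)\ge c_1).$$

Taking $c_1$ small proves (b).

(c) From $|w|\ge h-1$, a flush follows with probability at least $1/(2e)$. The first claim therefore follows from Lemma 2(b).

For the second claim, Lemma 2(a) and Chebyshev's inequality show that, with probability $1-O(1/H)$, the entry $w$ completes $\lceil H/8\rceil$ cycles between its first flush and time $B$. The cycles are independent. Each visits $|w|\in[h-1,h]$ with probability at least $1-1/e$, because the first overshoot of $h-1$ is exponential. So there are at least $H/16$ such visits, with probability $1-O(1/H)$.

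A visit with $0<g\le1$ is followed by a merge with probability at least $e^{-2}/2$. The expected number of these visits is therefore $O(1)$, and it exceeds $H/80$ with probability $O(1/H)$. By (b), the pair is unmerged at time $B$ with probability at least $c$. Together these facts prove (c). ∎

**Proof of Theorem 3.** Under a fixed threshold, coordinates do not interact. After round $t_0$, each of the $n$ poisoned coordinates is a pair. From any state, its expected time to merge is at most $CH^2$, by Lemma 4(a). By the Markov property, it is unmerged after $2jCH^2$ rounds with probability at most $2^{-j}$. A union bound over the $n$ pairs completes the proof. ∎

### A.4 Growth of the cascade

We return to top-$k$. As long as all rounds since $t_0$ have been regular, memory entries have magnitude at most $h$. Gaps are also at most $h$, since a nonzero gap either comes from $e$ or equals the magnitude of an entry that was left unflushed. Let $N_t$ be the number of coordinates whose two entries form a strong pair at time $t$.

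Put $\nu=H^{-3}$. Call a coordinate *visible* if its gap is at least $\nu$.

**Shadows.** To recover independence, we follow a coordinate with a *shadow*. This is a pair that starts from the coordinate's two memory entries and receives the coordinate's later noise. We start shadows only when all rounds since $t_0$ have been regular. A shadow with *margin* $\mu\ge\varepsilon$ stops if one of its magnitudes before flushing falls in $[h-\mu,h]$. While it runs and the rounds are regular, it equals the true coordinate. It *succeeds* if it is running and strong at a given target time.

The density of $|w+\xi|$ is at most one, so a shadow stops within $4B$ rounds with probability at most $8\mu B$. Suppose the target is between $B$ and $4B$ rounds away. By Lemma 4(b) and (4), the success probability is at least

$$cH^{-1/2}\ \text{ if } g\ge1,\ \mu\le2\nu;\qquad\quad cH^{-7/2}\ \text{ if } g\ge\nu,\ \mu=\varepsilon.\tag{5}$$

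**Lemma 5.** *Suppose shadows with a common target time are started adaptively, each on a coordinate with no running shadow, and each with conditional success probability at least $p$. For any integer $L$, the probability that at least $L$ are started and fewer than $pL/4$ succeed is at most $e^{-pL/4}$.*

*Proof.* Keep only the first $L$ shadows. Let $X_j$ indicate the success of the $j$-th, let $s_j$ be its starting time, and let $\mathcal F_t$ be the history. Running shadows use independent noise, so

$$\prod_{j:\,s_j\le t}\frac{\mathbb E[e^{-X_j}\mid\mathcal F_t]}{\mathbb E[e^{-X_j}\mid\mathcal F_{s_j}]}$$

is a martingale with mean one. Each denominator is at most $e^{-p/2}$. On the event in question, the product is at least $e^{pL/4}$ at the target time. Apply Markov's inequality. ∎

**Lemma 6 (Reproduction).** *Let $s\ge t_0$ and $2B\le t-s\le4B$, and let $N\le H^2$ be a positive integer. The probability that rounds $t_0,\dots,t$ are regular, that $N_s\ge N$, and that*

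$$N_t<c\min(N\sqrt H,\,H\sqrt N)$$

*is at most $Ce^{-cN}$.*

*Proof.* Condition on a history up to time $s$ with regular rounds and $N_s\ge N$.

*Step 1: many visible coordinates.* Call a time *crowded* if at least $H^{23/4}$ coordinates are visible. At the first crowded time in $[s,s+B)$, if there is one, start shadows with margin $\varepsilon$ and target $t$ on the visible coordinates. By (5) and Lemma 5, at least $cH^{9/4}\ge H^2$ of them succeed, except with probability $e^{-H^2}$. This gives the conclusion. It remains to treat the outcomes with no crowded time in $[s,s+B)$.

*Step 2: strong coordinates approach the cutoff in many different rounds.* Start shadows with margin $\varepsilon$ on $N$ strong coordinates at time $s$. They are independent. Put $A=\lceil C_1N/H\rceil$ for a large constant $C_1$.

Reveal their paths one at a time. If a shadow runs for $B$ rounds and has at least $\lceil H/40\rceil$ critical times that have each been assigned fewer than $A$ times, assign it that many of these times.

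At any stage, at most $NH/A\le H^2/C_1$ times have been assigned $A$ times. By Lemma 4(c), the next shadow is critical at no more than $CH/C_1$ of them in expectation. For large $C_1$, Markov's inequality and the second part of Lemma 4(c) show that this shadow receives an assignment with conditional probability at least $c$.

Let $Q_u$ be the number of true coordinates at time $u$ with gap above $1$ and $|W_u[i]|\ge h-1$. By a Chernoff bound, either some round is irregular or, except with probability $e^{-cN}$,

$$\sum_{u=s}^{s+B-1}\min(Q_u,A)\ge cNH.\tag{6}$$

*Step 3: these rounds displace other coordinates.* Fix an uncrowded time $u$ with a regular past and $Q_u\ge1$. Define

$$J=\sum_{i\text{ visible at }u}\Big(\mathbf 1\{|U_{u+1}[i]|>h\}-\mathbf 1\{|U^*_{u+1}[i]|>h\}\Big).$$

Given $\mathcal F_u$, the terms are independent and bounded. A term counted by $Q_u$ takes each of the values $0$ and $1$ with probability at least $c$. Indeed, if $w\ge h-1$, then $\xi\in(h-w,h-w+1)$ gives $1$ and $\xi\in(-1,0)$ gives $0$. The case $w\le 1-h$ is symmetric.

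Hence $\operatorname{Var}J\ge cQ_u\ge c$, and so $\mathbb EJ^4\le C(\mathbb EJ^2)^2$. The Paley–Zygmund inequality gives $|J|\ge c\sqrt{Q_u}$ with probability at least $c$. The probability that some visible coordinate has a magnitude in $[h-\varepsilon,h]$ before flushing is at most $2\varepsilon H^{23/4}\le2H^{-1/4}$. Let $I_u$ indicate that $|J|\ge c\sqrt{Q_u}$ and that no visible coordinate does so. Then $\mathbb E[I_u\mid\mathcal F_u]\ge c$.

If $I_u=1$ and round $u+1$ is regular, then $J$ is the true imbalance of flushes on the visible coordinates. Both runs flush $k$ entries. So at least $|J|$ invisible coordinates are flushed in exactly one run. Call each of these a *split*. The unflushed entry of a split has magnitude in $[h-2\nu,h]$.

Put $a_u=\min(Q_u,A)/A$, and set $a_u=0$ from the first crowded time or irregular round onward. Since $0\le a_u\le1$, the process $\exp\big(\sum_u(ca_u-a_uI_u)\big)$ is a supermartingale. By (6), $\sum_u a_u\ge cNH/A\ge cN$. So, except with probability $Ce^{-cN}$, we have $\sum_ua_uI_u\ge cNH/A$. Since $\sqrt{Q_u}\ge a_u\sqrt A$, the number of splits in rounds $s+1,\dots,s+B$ is then at least

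$$cNH/\sqrt A\ge c\min(NH,\,H^{3/2}\sqrt N).\tag{7}$$

*Step 4: some splits become strong.* Use a new family of shadows. At each split, start one with margin $2\nu$ and target $t$. An earlier shadow of this family on the same coordinate has stopped by then, because a split has a magnitude in $[h-2\nu,h]$. So Lemma 5 applies with $p=cH^{-1/2}$, and successful shadows lie on distinct coordinates. Multiplying (7) by $p/4$ gives the stated bound on $N_t$. That bound is at least $cN$, so this step fails with probability at most $e^{-cN}$. ∎

**Proof of Theorem 1.** We may assume $n\ge C\sqrt H$, since otherwise the claim is empty. All the following statements are made on the event of Lemma 3.

We first find $cn$ coordinates with gap at least $1$ at time $t_0$.

- In the informed attack, the $n$ chosen entries have magnitude in $(h-\varepsilon,h]$ and are not flushed in the benign run. The poison lifts them above $h$, so they are flushed in the poisoned run.
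- In the blind attack, each poisoned coordinate independently receives, with probability at least $c$, noise of magnitude in $[3,4]$ directed toward the origin. It is then flushed in neither run and has gap $1$. At least $cn$ coordinates do so, except with probability $e^{-cn}$.

By (5) and Lemma 5, $N_{t_0+B}\ge cn/\sqrt H$, except with probability $Ce^{-cn/\sqrt H}$.

For a small constant $c_2$ and every $N\le N_*:=\lfloor c_2H^2\rfloor$, the bound in Lemma 6 is at least $2N$. Apply the lemma on successive intervals of length $2B$. The lower bound on the number of strong coordinates doubles each time, and the failure probabilities sum to at most $Ce^{-cn/\sqrt H}$. So $N_{t_1}\ge N_*$ at a deterministic time $t_1\le t_0+CH^2\log H$.

Every $t\ge t_1+2B$ has a predecessor $s\in\{t_1\}\cup[t_1+2B,t)$ with $2B\le t-s\le4B$. Apply Lemma 6 with $N=N_*$ to each such $(s,t)$, and take a union bound over $t\le t_0+e^{cH^2}$, with $c$ small. This shows that $N_t\ge N_*$ for all these $t$, except with probability $Ce^{-cH^2}$.

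Strong coordinates have gap at least $c\sqrt H$, and $\|e\|_1\le H^2$. Equation (1) completes the proof. ∎

### A.5 Saturation of the cascade

The *ideal cascade* is a finite population of pairs with independent noise. In round $t$, let $J_t$ be the number of benign entries flushed minus the number of poisoned entries flushed. Merged pairs are removed. If $J_t>0$, add $J_t$ pairs in state $(h,0)$. If $J_t<0$, add $|J_t|$ pairs in state $(0,h)$. Let $M_t$ be the size of the population.

**Lemma 7.** *If $M_0\le2n$ and $T\ge n^2$, then $\mathbb E\sum_{t=0}^TM_t\le CTH^2\log H$.*

*Proof.* For one pair with initial gap $g$, let $\tau_j$ and $\tau_j^*$ be the flush times of its two entries, measured from its birth. Define

$$Z(z)=(1-F(z))\sum_{j\ge1}\big(z^{\tau_j}-z^{\tau_j^*}\big).$$

For either entry,

$$(1-F)\sum_{j\ge1}z^{\tau_j}=z^{\tau_1}+\sum_{j\ge1}z^{\tau_j}\big(z^{\tau_{j+1}-\tau_j}-F\big).$$

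The terms in the last sum are martingale differences. By Lemma 2(a), each has conditional second moment at most $C\min(1,H^2|1-z|^2)$. The same bound holds for the second moment of $z^{\tau_1}-z^{\tau_1^*}$. In $Z$, all terms that start at or after the merge cancel. Lemmas 4(a) and 2(c) therefore give

$$\frac{\mathbb E|Z(z)|^2}{|1-G(z)|^2}\le C\,(1+f(g))\min\Big(H,\frac1{|1-z|}\Big).\tag{8}$$

The same decomposition shows that $\mathbb EZ=G-F$ for a pair born at $(h,0)$, and $\mathbb EZ=F-G$ for one born at $(0,h)$.

Let pair $a$ have birth time $s_a$, and write $\bar Z_a$ for its mean given its initial state. Put $J(z)=\sum_{t\ge1}J_tz^t$. As formal power series,

$$(1-F)J=\sum_a z^{s_a}Z_a,\qquad\sum_{s_a\ge1}z^{s_a}\bar Z_a=(G-F)J.$$

Subtracting gives

$$(1-G)\,J=\sum_{s_a=0}Z_a+\sum_{s_a\ge1}z^{s_a}(Z_a-\bar Z_a).\tag{9}$$

Discard the pairs born after $T$. This leaves finite sums and does not change the first $T$ coefficients of $J$. The terms of the second sum are orthogonal. Indeed, a new pair's noise is independent of the births up to that time and of the entire paths of the other pairs born no later.

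New pairs have $f(h)=h$, and initial pairs have $f(g)\le CH$. Divide (9) by $1-G$, apply Parseval's identity on $|z|=r$, and let $r\uparrow1$. The average of $\min(H,1/|1-z|)$ over these circles is $O(\log H)$. With $\Sigma=\sum_{t=1}^T\mathbb E|J_t|$, Cauchy–Schwarz and (8) give

$$\frac{\Sigma^2}T\le\sum_{t=1}^T\mathbb EJ_t^2\le C\log H\,\big(n^2H+\sqrt H\,\Sigma\big).$$

Since $T\ge n^2$, it follows that $\Sigma\le CT\sqrt H\log H$. By Lemma 4(a), a new pair lives for at most $CH^{3/2}$ rounds in expectation, and an initial pair for at most $CH^2$. Hence

$$\mathbb E\sum_{t=0}^TM_t\le CnH^2+CH^{3/2}\Sigma\le CTH^2\log H.\qquad∎$$

**Proof of Theorem 2.** By Lemma 1, at most $2n$ coordinates differ after round $t_0$. Start the ideal cascade from these coordinates and drive it with their noise. We keep each ideal entry within $\varepsilon$ of the corresponding true entry, as follows.

Suppose a round is regular and no ideal magnitude before flushing lies within $2\varepsilon$ of $h$. Then the true and ideal flush decisions agree. By Lemma 1, exactly $|J_t|$ further coordinates are flushed in only one run. That run is the poisoned one if $J_t>0$ and the benign one if $J_t<0$. The unflushed entries have magnitude in $(h-\varepsilon,h]$. Match these coordinates with the new ideal pairs, reversing the sign of a coordinate and its noise where necessary. If the supposition ever fails, continue the ideal cascade with fresh noise.

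By Lemmas 3 and 7, this coupling fails within $T$ rounds with probability at most

$$e^{-cH^3}+C\varepsilon TH^2\log H\le0.01.$$

By Lemma 7 and Markov's inequality, $\sum_{t\le T}M_t\le CTH^2\log H$ with probability at least $0.95$. Every gap is at most $h$, so (1) gives the bound on the distance.

On the same event, at least half of the times $t<T$ have $M_t\le CH^2\log H$. At any such time, all pairs receive noise of magnitude above $2h$ in the next round with conditional probability

$$e^{-2hM_t}\ge\exp(-CH^{5/2}\log H).$$

In that case they all merge, $J_{t+1}=0$, and the cascade ends. If $T\ge\exp(C'H^{5/2}\log H)$ with $C'$ large, the probability of surviving $T/2$ such times is below $0.01$. ∎

## B Limitations and societal impact

**Limitations:** We report no experiments. The proofs use independent Laplace coordinates, a constant learning rate and no momentum, and they model the aggregate update directly, without device-level clipping. Assumption 2 requires $d\ge H^{18}$, which the experiments of Panda et al. (2022) do not satisfy. The upper bound on the forgetting time requires $d$ to be exponential in a power of $H$.

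**Security considerations:** Our attacks control the distance between the models, which is what a certified radius measures. They do not control its direction, and we make no claim that they implant a backdoor or reduce accuracy. In the model studied here, a fixed threshold prevents the cascade.
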